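# Asymptotic theory of in-context learning by softmax attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well a Transformer learns in context depends on the amount of pretraining data, the diversity of the pretraining tasks and the length of the context. Exact descriptions of this dependence have relied on linear attention, for which pretraining reduces to ridge regression. Here we give one for a softmax head, whose pretraining loss is not convex. We study in-context linear regression in dimension $d\to\infty$, with context length and task count of order $d$ and with order $d^2$ pretraining sequences. The full $d\times d$ key-query matrix is trained, subject to norm constraints. We prove that this problem is equivalent to a spherical spin glass, and that an explicit number $\Lambda$ separates two phases. For $\Lambda\le1$ we obtain formulas for the training loss and test errors of every global minimizer. For $\Lambda>1$ the model is in a glass phase, where the training loss is strictly larger than the formula. At unit score variance, softmax attention follows the learning curves of linear attention with $e$ times shorter contexts, except in a glassy region around the interpolation threshold. At that threshold its test error does not diverge. The memorization transition in task diversity survives, and training the score variance produces a second transition at lower diversity.

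## I. Introduction

A pretrained Transformer can solve a new problem from examples in its prompt, with no change to its weights [2]. This ability, in-context learning (ICL), depends strongly on pretraining. Raventós *et al.* [3] found that a model trained on few regression tasks memorizes them, whereas a model trained on many learns an algorithm that also works on unseen tasks.

Lu, Letey, Zavatone-Veth, Maiti and Pehlevan [1] gave a quantitative account of this behavior. They identified a limit in which sample size, context length and task diversity all matter, and computed the learning curves of linear attention in it. These curves show double descent and a transition from memorization to generalization. Their experiments suggest that softmax attention behaves similarly, but their method needs the prediction to be linear in the trained parameters. Which of these phenomena belong to attention, and which belong to its linearization? Does the softmax create phenomena of its own?

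In this paper we answer these questions for one softmax head in the same limit. We first review earlier work and then list our contributions.

### A. Related work

**Solvable models of ICL.** The theory of [1] has been extended to structured task distributions [4], nonlinear teachers [5] and classification [6]. Attention is linear in each of these analyses.

**Theory of softmax attention.** Chen, Sheen, Wang and Yang [7] and He *et al.* [8] studied softmax attention for in-context regression with infinitely many sequences and tasks. Their population losses already contain the exponential kernel, the optimality of unit score variance and the factor $e$ that appear below. Boursier and Boyer [9] studied the linearization of softmax attention for very long prompts. Boncoraglio *et al.* [10] characterized empirical risk minimization for a head with order $d^2$ parameters and a fixed number of tokens. We know of no earlier exact analysis of a softmax head trained on finite data with a context proportional to the dimension.

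**Random nonlinear equations.** The spin glass that we obtain is an anisotropic relative of the random least-squares problem that Fyodorov [11] studied with replicas. Montanari and Subag [12] gave Gaussian comparison bounds and message passing algorithms for the isotropic problem. Vilucchio *et al.* [13] combined these two tools to prove replica-symmetric formulas for nonconvex generalized linear models, assuming a de Almeida–Thouless stability condition [14]. We follow that strategy in the stable phase, and we also prove that stability is necessary in our model, as Toninelli [15] did for the Sherrington–Kirkpatrick model. The recent Parisi formulas for perceptrons (see [16]) concern residuals that are linear in the weights.

Our proofs borrow further ideas: sample-by-sample replacement in a free energy [17], deterministic equivalents for mixtures [18], iterative Gaussian conditioning [19], restriction to nested spherical bands [20, 21], and the use of Gordon's inequality at exponential scale [22].

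### B. Summary of contributions

1. We prove that pretraining a softmax head is asymptotically equivalent to finding the ground state of a Gaussian spin glass (Theorem 1).
2. We compute the training loss and test errors of global minimizers, and we determine exactly when the formula for the training loss is correct (Theorem 2).
3. At unit score variance, we show that the double-descent peak of linear attention lies inside the glass phase, and that the softmax test error stays bounded there (Corollary 1 and Theorem 3).
4. When the score variance is trained, we find two transitions in task diversity (Corollary 2).

All proofs are in the Supplementary Information.

## II. Problem formulation

### A. ICL of linear regression

We use the data model of [1]. A context consists of $\ell$ pairs $(x_i,y_i)$ and a query $x$, whose label $y$ must be predicted. All covariates are independent $\mathcal N(0,I_d/d)$ vectors. The labels are $y_i=w^\top x_i+\epsilon_i$ and $y=w^\top x+\epsilon$, with independent $\mathcal N(0,\rho)$ noise and $\rho>0$.

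Tasks $w_1,\dots,w_k\sim\mathcal N(0,I_d)$ are drawn once. Each of the $n$ pretraining contexts picks its task $w^\mu$ uniformly from this list. For $d\times d$ matrices we write

$$\langle M,M'\rangle=\tfrac1d\operatorname{tr}(M^\top M'),\qquad |M|^2=\langle M,M\rangle,\qquad |M|_R^2=\langle M,RM\rangle,$$

where $R=\frac1k\sum_jw_jw_j^\top$. The spectral norm is $\|M\|$.

### B. Softmax self-attention

The head has a key-query matrix $M\in\mathbb R^{d\times d}$ and a value weight $v\in\mathbb R$. With $\theta=(v,M)$, it predicts

$$\hat y(\theta)=v\sqrt d\;\frac{\sum_{i\le\ell}y_i\,e^{\sigma_i}}{\sum_{i\le\ell}e^{\sigma_i}},\qquad \sigma_i=\sqrt d\,x_i^\top Mx. \tag{1}$$

As in [7], scores read covariates, values read labels, and the query does not attend to itself. The scores have variance close to $s=|M|^2$, which we call the *sharpness*. The product $\Gamma=vM$ plays the role of the parameter matrix of [1].

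### C. Model pretraining

We use the loss and ridge penalty of [1],

$$\mathcal L(\theta)=\frac1n\sum_{\mu\le n}\big(\hat y^\mu(\theta)-y^\mu\big)^2+\lambda|\Gamma|^2 .$$

Let $\theta^*$ be any global minimizer over

$$\Theta=\{(v,M):\ v\in\mathbb R,\ \ s_-\le|M|^2\le s_+,\ \ \|M\|\le L\},$$

and let $s^*$ be its sharpness. Here $0<s_-\le s_+$, so the sharpness can be either fixed or trained. The constant $L$ is large and does not enter the limiting formulas.

### D. Evaluation

The error $e^{\rm ICL}(\theta)$ is $\mathbb E(\hat y-y)^2$ on a new context with a fresh task $w\sim\mathcal N(0,I_d)$. The in-distribution error $e^{\rm IDG}(\theta)$ instead draws $w$ from the pretraining list. Following [1], we measure memorization by $g_{\rm task}=e^{\rm ICL}-e^{\rm IDG}$.

## III. Theoretical results

### A. Joint asymptotic limit

We let $d\to\infty$ with $\ell/d\to\alpha$, $k/d\to\kappa$ and $n/d^2\to\tau$, all in $(0,\infty)$. Put $q=(1+\rho)/\alpha$. Let $\pi$ be the limiting spectral law of $R$. It is the Marchenko–Pastur law, with mean one and an atom of mass $(1-\kappa)_+$ at zero.

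### B. Softmax attention as a spin glass

Let $\zeta^1,\dots,\zeta^n$ be centered Gaussian processes, independent of each other and of the data, with $\mathbb E\,\zeta^\mu(M)\zeta^\mu(M')=e^{\langle M,M'\rangle}$. Define $\mathcal L^{\rm G}$ by replacing $\hat y^\mu(\theta)$ in $\mathcal L$ with

$$(w^\mu)^\top\Gamma x^\mu+v\sqrt q\;\zeta^\mu(M). \tag{2}$$

**Theorem 1 (Gaussian equivalence).** *Fix $\lambda\ge0$ and $\bar v,L<\infty$. Let $\Theta'\subset\{|v|\le\bar v,\ \|M\|\le L\}$ be nonempty compact sets that depend on the data only through $w_1,\dots,w_k$. Then*

$$\min_{\Theta'}\mathcal L-\min_{\Theta'}\mathcal L^{\rm G}\to0\quad\text{in probability.}$$

*The same holds if the query labels $y^\mu$ are replaced by zero in both losses.*

The first term in (2) is the prediction from an infinite context. The second is the sampling noise of a finite context. It is a nonlinear random function of the weights, which training can exploit. On each sphere $|M|^2=s$, the loss $\mathcal L^{\rm G}$ is the energy of a spin glass.

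### C. Learning curves for a softmax attention module

Fix $\lambda>0$ and $s>0$. Put $p=qe^s$ and $\bar p=p/s$. For $\nu>0$ define

$$m_i=\frac1\tau\int\frac{t^i}{(t+\nu)^2}\,d\pi(t),\qquad \omega=1-\frac1\tau\int\frac{t+p}{t+\nu}\,d\pi(t). \tag{3}$$

Since $\omega$ increases to one with $\nu$, there is a unique $\nu>\bar p$ such that

$$(\nu-\bar p)\,\omega=\lambda. \tag{4}$$

With this $\nu$, let $(r,K)$ solve the linear system

$$r=\tau m_2+K(m_1+pm_0),\qquad K=\rho+\bar p\,r+\tau\nu^2m_1+K(m_2+pm_1). \tag{5}$$

After eliminating $r$, the coefficient of $K$ is $1-\frac1\tau\int\frac{(t+\bar p)(t+p)}{(t+\nu)^2}d\pi\ge\omega>0$. The solution is therefore unique and positive. We define four continuous functions of $s$:

$$\mathcal E(s)=\omega^2K+\lambda r,\qquad E^{\rm IDG}(s)=K,\qquad E^{\rm ICL}(s)=1+\rho+(1+\bar p)r-2\int\frac{t\,d\pi}{t+\nu},$$

$$\Lambda(s)=m_2+2pm_1+p^2m_0+\frac{Kps}{r}\big(m_0-m_0m_2+m_1^2\big). \tag{6}$$

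**Theorem 2 (Learning curves and glass transition).** *Let $\lambda>0$. Let $\mathcal E_*$ be the minimum of $\mathcal E$ on $[s_-,s_+]$ and $\mathcal S_*$ the set where it is attained. The following holds for every sufficiently large constant $L$.*

*(a) Stable phase. Suppose $\Lambda(s)\le1$ for some $s\in\mathcal S_*$. Then, in probability,*

$$\mathcal L(\theta^*)\to\mathcal E_*,\qquad \operatorname{dist}(s^*,\mathcal S_*)\to0,$$

$$e^{\rm ICL}(\theta^*)-E^{\rm ICL}(s^*)\to0,\qquad e^{\rm IDG}(\theta^*)-E^{\rm IDG}(s^*)\to0 .$$

*(b) Glass phase. Otherwise there is $\varepsilon>0$ such that $\mathcal L(\theta^*)\ge\mathcal E_*+\varepsilon$ with probability tending to one.*

In the language of spin glasses, $\mathcal E$ is the replica-symmetric ground state energy and $\Lambda=1$ is the de Almeida–Thouless line. By "glass phase" we mean exactly that this energy is not attained.

### D. Sample-wise double descent

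The formulas for the loss and the errors see the kernel $e^Q$ only through its tangent line at $Q=s$. For $s=1$ this line is $eQ$, which is the noise kernel of linear attention with a shorter context.

**Corollary 1.** *Let $s_-=s_+=1$ and fix $\alpha,\kappa,\rho$.*

*(i) $E^{\rm ICL}$ and $E^{\rm IDG}$ are the linear-attention curves of [1], with $\alpha$ replaced by $\alpha/e$.*

*(ii) The glass region in the $(\tau,\lambda)$ plane is bounded and stays away from $\tau=0$. It contains every point with $\lambda>0$ that is close enough to $(1,0)$.*

*(iii) Put $J_i=\int t^i(t+p)^{-2}d\pi$ and $K_0=\rho+p(J_2+pJ_1)$. Let $\tau_+-1$ be the positive root of*

$$J_2z^2+K_0J_1z=K_0\,p\,(J_1+pJ_0)^2 .$$

*For all sufficiently small $\lambda$, the model is glassy if $1<\tau<\tau_+$ and stable if $\tau>\tau_+$.*

For example, with $\rho=0.01$ and $\kappa\to\infty$, we get $\tau_+\approx2.10$ at $\alpha=1$ and $\tau_+\approx1.16$ at $\alpha=10$.

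Thus the rescaled linear theory is exact for small datasets, for large datasets, and at every sample size under strong enough regularization. Its double-descent peak always lies in the glass phase. At $\tau=1$ the linear errors diverge as $\lambda\to0$. The softmax errors do not.

**Theorem 3 (No divergence at $n=d^2$).** *Let $\tau=1$ and $s_-=s_+=1$. There is a constant $C$, depending only on $\alpha,\kappa,\rho$, such that for every $\lambda\ge0$ and $L\ge1$, both test errors of $\theta^*$ are at most $C$ with probability tending to one.*

### E. Learning transitions with increasing task diversity

We now train the sharpness, with $s_-\le1$ and $s_+>2$. As in [1], we take $d\to\infty$, then $\lambda\to0$, and then $\alpha,\tau\to\infty$ at a fixed ratio. Put

$$\gamma=\frac{\rho\,\alpha}{(1+\rho)\,\tau},\qquad \kappa_g=\frac{4\gamma}{e^2+4\gamma}.$$

**Corollary 2.** *In this limit there are three regimes.*

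*(i) If $\kappa\ge1$, the model is stable, $s^*\to1$, and both test errors tend to $\rho$.*

*(ii) If $\kappa_g<\kappa<1$, the model is stable and $s^*$ tends to the unique $s\in(1,2)$ with*

$$\kappa\,e^s(s-1)=\gamma(1-\kappa)\,s^2.$$

*Moreover $e^{\rm IDG}\to\rho$ and $g_{\rm task}\to1-\kappa(2-s)$.*

*(iii) If $\kappa<\kappa_g$, the model is in the glass phase.*

The memorization transition at $\kappa=1$ therefore holds for softmax attention. Below it, the head sharpens in order to fit noise along directions that no pretraining task occupies. The glass transition occurs when the sharpness reaches $2$. At that same point the ICL error reaches $1+\rho$, the error of predicting zero.

## IV. Discussion

We have shown that a softmax head is solvable in the limit of [1] up to an explicit phase boundary. The scalings and the task-diversity transition of the linear theory carry over. At unit sharpness, the divergence at $n=d^2$ does not. The glass phase has no counterpart in the convex linear theory, and it comes entirely from the sampling noise of finite contexts.

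Several questions remain open. Theorem 1 holds in the glass phase, but we do not compute the limiting errors there, and we do not exclude a divergence at some $\tau<1$. Our results concern global minimizers and say nothing about whether gradient descent finds them. Finally, we treat one head, and our spectral bound rules out score variance that is concentrated in a few directions.

## References

1. Y. M. Lu, M. I. Letey, J. A. Zavatone-Veth, A. Maiti, C. Pehlevan, Asymptotic theory of in-context learning by linear attention, arXiv:2405.11751.
2. T. Brown *et al.*, Language models are few-shot learners, NeurIPS (2020).
3. A. Raventós, M. Paul, F. Chen, S. Ganguli, Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression, arXiv:2306.15063.
4. M. I. Letey *et al.*, Pretrain-test task alignment governs generalization in in-context learning, arXiv:2509.26551.
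5. M. Letey *et al.*, What can linear attention learn from nonlinear teachers in-context?, arXiv:2610.10761.
6. A. Rysmakhanov *et al.*, In-context classification: Calibration and noise in linear attention with softmax readout, arXiv:2610.17061.
7. S. Chen, H. Sheen, T. Wang, Z. Yang, Training dynamics of multi-head softmax attention for in-context learning, arXiv:2402.19442.
8. J. He, X. Pan, S. Chen, Z. Yang, In-context linear regression demystified, arXiv:2503.12734.
9. E. Boursier, C. Boyer, Softmax as linear attention in the large-prompt regime, arXiv:2512.11784.
10. F. Boncoraglio *et al.*, Single-head attention in high dimensions, arXiv:2509.24914.
11. Y. V. Fyodorov, A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise, arXiv:1805.06982.
12. A. Montanari, E. Subag, Solving systems of random equations via first and second-order optimization algorithms, arXiv:2306.13326.
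13. M. Vilucchio *et al.*, Asymptotics of non-convex generalized linear models in high-dimensions, arXiv:2502.20003.
14. J. R. L. de Almeida, D. J. Thouless, J. Phys. A **11**, 983 (1978).
15. F. L. Toninelli, Europhys. Lett. **60**, 764 (2002).
16. H.-B. Chen, J.-C. Mourrat, On Hamilton–Jacobi equations and perceptron models, arXiv:2611.20870.
17. A. Montanari, B. Saeed, Universality of empirical risk minimization, COLT (2022).
18. C. Louart, R. Couillet, Concentration of measure and large random matrices with an application to sample covariance matrices, preprint (2018).
19. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
20. E. Subag, Free energy landscapes in spherical spin glasses, arXiv:1804.10576.
21. D. Belius, High temperature TAP upper bound for the free energy of mean field spin glasses, preprint (2022).
22. M. Stojnic, Lifting/lowering Hopfield models ground state energies, preprint (2013).
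23. Y. Gordon, Israel J. Math. **50**, 265 (1985).
24. W. B. Johnson, G. Schechtman, J. Zinn, Ann. Probab. **13**, 234 (1985).
25. E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019).

# SUPPLEMENTARY INFORMATION

## A. Notation and standard tools

Let $N=d^2$. We identify $(\mathbb R^{d\times d},\langle\cdot,\cdot\rangle)$ with Euclidean $\mathbb R^N$. Constants $C,c>0$ do not depend on $d$, and "w.h.p." means with probability tending to one. We write $X=O_\prec(Y)$ if $\mathbb P(|X|>d^\varepsilon Y)\le d^{-D}$ for all $\varepsilon,D>0$ and large $d$. A *field of variance $\sigma^2$* in a Euclidean space is a centered Gaussian vector with covariance $\sigma^2/n$ times the identity.

We freely use Gaussian concentration, the Marchenko–Pastur theorem, and the inequalities of Dudley, Efron–Stein and Hanson–Wright. We also need three further facts.

* **Gordon [23].** Let $X_{ij}$ and $Y_{ij}$ be centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. For any numbers $\psi_{ij}$, the variable $\min_i\max_j(X_{ij}+\psi_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}+\psi_{ij})$. This extends to continuous processes on compact sets.
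* **Rosenthal [24].** For independent centered $X_i$ and $m\ge2$, we have $\|\sum X_i\|_m\le Cm\big[(\sum\|X_i\|_2^2)^{1/2}+(\sum\|X_i\|_m^m)^{1/m}\big]$.
* **Haar measure [25].** A Haar matrix $O\in SO(d)$, $d\ge3$, has mean zero and covariance $\mathrm{Id}/N$ in $\mathbb R^N$. A $1$-Lipschitz function of $O$ deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$.

Define $A:\mathbb R^N\to\mathbb R^n$ by $(A\Gamma)_\mu=n^{-1/2}(w^\mu)^\top\Gamma x^\mu$, and put $S=A^\top A$. W.h.p.,

$$\max_j\big||w_j|^2/d-1\big|\le d^{-1/4},\qquad\|R\|\le C,\qquad\|A\|\le C. \tag{A1}$$

For the last bound, note that each task is used $O(d)$ times, so its queries satisfy $\sum xx^\top\preceq CI$. Hence $|A\Gamma|^2\le\frac Cn\sum_j|\Gamma^\top w_j|^2\le C|\Gamma|_R^2$. We assume the first two bounds whenever we condition on the tasks.

Give the parameters the metric $|v-v'|+|M-M'|$, and put $Z(\theta)=n^{-1/2}v\,(\zeta^\mu(M))_\mu$. On any bounded set and for each fixed small $\delta$, w.h.p.

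$$\sup_{\operatorname{dist}(\theta,\theta')\le\delta}|Z(\theta)-Z(\theta')|\le C\delta\sqrt{\log(1/\delta)}. \tag{A2}$$

Indeed, the process $\langle u,Z(\theta)-Z(\theta')\rangle$ with $|u|=1$ has $O(n)$ parameters. It is $Cn^{-1/2}$-Lipschitz in $L^2$ and has variance at most $C\delta^2/n$. Dudley's bound and Gaussian concentration give (A2). By (A1) and (A2), $\mathcal L^{\rm G}$ is uniformly continuous on bounded sets, with a modulus that does not depend on $d$.

## B. Moment calculations and generalization errors

Consider one context whose task satisfies the first bound in (A1). Put $Y_i=y_i\exp(\min\{\sigma_i,\frac14\log d\})$ and

$$\Xi(M)=\mathbf 1_{|x|\le2}\;e^{-|M|^2/2}\,\frac{\sqrt d}{\ell}\sum_{i\le\ell}\big(Y_i-\mathbb E[Y_i\mid x]\big).$$

**Lemma 1.** *The following hold uniformly over such tasks and over $|v|\le\bar v$, $\|M\|\le L$.*

*(a) $\hat y(\theta)=w^\top\Gamma x+v\,\Xi(M)+O_\prec(d^{-1/2})$.*

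*(b) For $m\ge4$, $\|\Xi(M)\|_m\le Cm^3$ and $\|\Xi(M)-\Xi(M')\|_m\le Cm^3|M-M'|$.*

*(c) The residuals $\hat y(\theta)-y$ have bounded fourth moments. At any fixed number of parameters, their joint law is within $o(1)$ of their law in model (2), in the bounded Lipschitz metric.*

*Proof.* Condition on $x$ with $|x|\le2$, and put $u=Mx$ and $u'=M'x$. The pairs $(y_i,\sigma_i)$ are i.i.d. Gaussian, with variances $1+\rho+o(1)$ and $|u|^2\le4L^2$, and covariance $w^\top u/\sqrt d$. Therefore

$$\mathbb Ee^{\sigma_i}=e^{|u|^2/2},\qquad\sqrt d\;\mathbb E\,y_ie^{\sigma_i}=e^{|u|^2/2}\,w^\top u.$$

The cutoff is active with probability at most $e^{-c\log^2d}$, so it changes these means by less than any power of $1/d$. The empirical means deviate from them by $O_\prec(d^{-1/2})$, since all moments of the summands are bounded. Also $w^\top u=O_\prec(1)$ and $u^\top u'=\langle M,M'\rangle+O_\prec(d^{-1/2})$. Taking the ratio in (1) proves (a).

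Given $x$, we have $\|Y_i-Y_i'\|_2\le C|u-u'|$ and $\|Y_i-Y_i'\|_m\le Cm\,d^{1/4}|u-u'|$. Since $\ell^{1/m}d^{1/4}\le C\sqrt\ell$, Rosenthal's inequality bounds the $L^m$ norm of the normalized sum of differences by $Cm^2|u-u'|$. It bounds the normalized sum itself by $Cm^2$. The variable $|u-u'|$ has $L^m$ norm at most $C\sqrt m\,|M-M'|$, and (b) follows.

The moment bound in (c) follows from (a), (b) and $|\hat y|\le\bar v\sqrt d\max_i|y_i|$. Given $x$,

$$\mathbb E\,y_i^2e^{\sigma_i+\sigma_i'}=e^{|u+u'|^2/2}\Big(\operatorname{Var}y_i+\tfrac1d\big(w^\top(u+u')\big)^2\Big).$$

So the conditional covariance of $\Xi$ is $qe^{\langle M,M'\rangle}+o_P(1)$. Lyapunov's central limit theorem, applied given $(x,\epsilon)$, completes (c). ∎

By (c), second moments converge too. A fresh task violates the norm bound with superpolynomially small probability. Hence, uniformly over the same parameters,

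$$e^{\rm IDG}(\theta)=\rho+qv^2e^s+|\Gamma-I|_R^2+o(1),\qquad e^{\rm ICL}(\theta)=\rho+qv^2e^s+|\Gamma-I|^2+o(1). \tag{B1}$$

Note that $qv^2e^s=\bar p\,|\Gamma|^2$.

## C. Equivalence with the Gaussian model

We prove Theorem 1. The argument is unchanged if the query labels are zero. Condition on the tasks and on their assignment to contexts. Let $\varrho_\mu(\theta)$ be the residual of context $\mu$. Let $\mathcal L_T$ and $\mathcal L_T^{\rm G}$ be the losses with $\varrho^2$ replaced by $\varphi(\varrho)=\min(\varrho^2,T)$, where $T\le\infty$. Choose $2^{-i}$-nets $\mathcal N_i\subset\Theta'$ with $\log|\mathcal N_i|\le Cin$.

**Step 1: for fixed $i$ and $T\le\infty$, the minima of $\mathcal L_T$ and $\mathcal L^{\rm G}_T$ on $\mathcal N_i$ differ by $o_P(1)$.**

The soft minimum $-\frac1{\beta n}\log\sum_{\mathcal N_i}e^{-\beta n\mathcal L_T}$ is within $Ci/\beta$ of the minimum. Fix $\beta$ and replace the contexts by their Gaussian versions one at a time. Adding context $\mu$ increases the soft minimum by $-(\beta n)^{-1}\log W$, where

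$$W=\int e^{-\beta\varphi(\varrho_\mu(\theta))}\,d\mathsf G(\theta)\in(0,1],$$

and $\mathsf G$ is a probability measure independent of that context.

By Lemma 1(c), each moment of $W$ agrees in the two models up to $o(1)$, uniformly in $\mathsf G$. By polynomial approximation, so does the mean of any continuous function on $[0,1]$. Jensen's inequality gives $0\le-\log W\le\beta\int\varrho_\mu^2\,d\mathsf G$, which is bounded in $L^2$. Hence $\mathbb E\log W$ also agrees up to $o(1)$.

Summing over $\mu$ shows that the expected soft minima differ by $o(1)$. The same $L^2$ bound and Efron–Stein show that their variances are $O(1/n)$. Now let $\beta\to\infty$.

**Step 2: for $T<\infty$ and $\varepsilon>0$, there is $i_0$ with $\min_{\mathcal N_{i_0}}\mathcal L_T\le\min_{\Theta'}\mathcal L_T+\varepsilon$ w.h.p.**

Let $i_1=\lceil10\log_2d\rceil$. W.h.p. all covariates have norm at most $2$ and all labels are at most $d$ in size. Then every $\hat y^\mu$ is $Cd^3$-Lipschitz, so we may replace $\Theta'$ by $\mathcal N_{i_1}$.

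If $n$ independent events each have probability at most $p_0$, then a fraction $\delta$ of them occurs with probability at most $2^np_0^{\delta n}$. We use this twice.

First, the error in Lemma 1(a) exceeds $d^{-1/4}$ with probability at most $d^{-D}$, for any $D$. The nets up to level $i_1$ have $d^{Cn}$ points. So w.h.p., at each of these points, the error exceeds $d^{-1/4}$ for only $o(n)$ contexts.

Second, take $\theta\in\mathcal N_{i+1}$ and its nearest point $\theta'\in\mathcal N_i$. For large $i$, Lemma 1(b) with $m=2^{i/8}$ gives

$$\mathbb P\big(|v\,\Xi(M)-v'\Xi(M')|>2^{-i/2}\big)\le\exp(-2^{i/8}).$$

This event affects more than a fraction $2^{-i/16}$ of the contexts with probability at most $2^n\exp(-2^{i/16}n)$. For large $i_0$, the sum of these bounds over all $i\ge i_0$ and all $\theta$ tends to zero.

Now follow nearest points from $\mathcal N_{i_1}$ down to $\mathcal N_{i_0}$. The term $v\,\Xi$ changes by at most $C2^{-i_0/2}$, outside a fraction $C2^{-i_0/16}$ of the contexts. The term $w^\top\Gamma x$ changes by at most $C2^{-i_0}$ in root mean square, by (A1). Since $\varphi$ is bounded and Lipschitz, the claim follows.

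**Step 3: for $\varepsilon>0$, there is $T<\infty$ with $\min_{\Theta'}\mathcal L^{\rm G}_T\ge\min_{\Theta'}\mathcal L^{\rm G}-\varepsilon$ w.h.p.**

In the Gaussian model, for $\mathcal J\subset[n]$, let

$$X_{\mathcal J}=\min_{\Theta'}\Big(\frac1n\sum_{\mu\notin\mathcal J}\varrho_\mu^2+\lambda|\Gamma|^2\Big)^{1/2}.$$

The $\varrho_\mu$ are independent Gaussian processes. Their variances are bounded because $\|M\|\le L$. So $X_{\mathcal J}$ is a $Cn^{-1/2}$-Lipschitz function of standard Gaussians. Evaluating the full loss at a minimizer for $X_{\mathcal J}$ gives $\mathbb EX_\emptyset\le\mathbb EX_{\mathcal J}+C\sqrt{|\mathcal J|/n}$. By concentration and a union bound, w.h.p.

$$X_{\mathcal J}\ge X_\emptyset-C\sqrt{\delta\log(1/\delta)}\qquad\text{whenever }|\mathcal J|\le\delta n.$$

A minimizer of $\mathcal L_T^{\rm G}$ has bounded loss, so it truncates at most $Cn/T$ residuals. This proves the claim.

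**Conclusion.** Step 1 with $T=\infty$ and the uniform continuity of $\mathcal L^{\rm G}$ give $\min_{\Theta'}\mathcal L\le\min_{\Theta'}\mathcal L^{\rm G}+o_P(1)$. For the reverse inequality, use $\mathcal L\ge\mathcal L_T$ and then Steps 2, 1 and 3. ∎

## D. An asymptotic equivalent of the resolvent

Let $\nu>0$ satisfy $\omega_0:=1-m_2-\nu m_1>0$. Put

$$\eta=\omega_0\nu,\qquad\Delta=1-m_2,\qquad G=(S+\eta)^{-1},\qquad\tilde G=(AA^\top+\eta)^{-1},\qquad\mathbf R=R\otimes I .$$

**Lemma 2.** *The traces of the following matrices, divided by $n$, converge in probability to the stated limits.*

| Matrix | Limit | Matrix | Limit |
|---|---|---|---|
| $G$ | $(m_1+\nu m_0)/\omega_0$ | $G^2$ | $(m_0\Delta+m_1^2)/(\omega_0^2\Delta)$ |
| $\mathbf RG$ | $1/\omega_0-1$ | $\mathbf RG^2$ | $m_1/(\omega_0^2\Delta)$ |
| $SG$ | $1-\omega_0$ | $SG^2$ | $m_1/\Delta$ |
| $\tilde G$ | $1/\nu$ | $\tilde G^2$ | $1/(\nu^2\Delta)$ |
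| $S^2G^2$ | $m_2+\nu^2m_1^2/\Delta$ | $\mathbf RSG^2$ | $1/\Delta-1$ |

*Proof.* Condition on the task list. The rows of $A$ are i.i.d. A row with task $j$ is $\mathcal N(0,C_j/n)$, where $C_j=w_jw_j^\top\otimes I$. Let $a$ be the first row, let $G_-$ be the resolvent without it, and put $\chi_j=\frac1n\operatorname{tr}(C_j\,\mathbb EG_-)$.

By the Sherman–Morrison formula, deleting a row changes $\frac1n\operatorname{tr}C_jG$ by a nonnegative amount that is at most $Cd/n$ and has mean $O(1/n)$. By Efron–Stein, this trace has variance $O(1/d)$, and the same holds for $G_-$. Given $G_-$ and $j$, the variance of $a^\top G_-a$ is at most $C\operatorname{tr}C_j^2/n^2=O(1/d)$. Thus

$$\max_j\ \mathbb E\big[(a^\top G_-a-\chi_j)^2\mid j\big]=O(1/d). \tag{D1}$$

Put $\bar C=\frac1k\sum_jC_j/(1+\chi_j)$ and $\bar G=(\bar C+\eta)^{-1}$. The resolvent identity gives

$$(\mathbb EG-\bar G)\bar G^{-1}=\mathbb E[G-G_-]\,\bar C+n\,\mathbb E\Big[G_-aa^\top\Big(\frac1{1+\chi_j}-\frac1{1+a^\top G_-a}\Big)\Big].$$

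The first term has norm $O(1/n)$. Test the second against unit vectors $y,z$. Apply Hölder's inequality given $(G_-,j)$, then Cauchy–Schwarz and (D1). The result is at most

$$Cd^{-1/2}\,(\mathbb E\,y^\top G_-\mathbf RG_-y)^{1/2}(z^\top\mathbf Rz)^{1/2}.$$

Hence $\|\mathbb EG-\bar G\|=O(d^{-1/2})$, and $\chi_j=\frac1n\operatorname{tr}C_j\bar G+o(1)$ uniformly in $j$.

Next we show that the $\chi_j$ are nearly equal. Put $\chi_*=1/\omega_0-1$ and $G_*=(\omega_0\mathbf R+\eta)^{-1}$. By Sherman–Morrison and Hanson–Wright, the numbers $\frac1dw_j^\top(R+\nu)^{-1}w_j$ are all within $o_P(1)$ of their average, which tends to $\int\frac t{t+\nu}d\pi=\tau(1-\omega_0)$. So $\frac1n\operatorname{tr}C_jG_*=\chi_*+o_P(1)$ uniformly in $j$.

Let $\vartheta=\max_j(1+\chi_j)/(1+\chi_*)$, which is bounded. If $\vartheta\ge1$, then $\bar G\preceq\vartheta G_*$. This gives $\vartheta(1+\chi_*)\le1+\vartheta\chi_*+o_P(1)$, that is, $\vartheta\le1+o_P(1)$. The minimum over $j$ is handled in the same way. Hence $\|\mathbb EG-G_*\|\to0$ in probability.

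Deleting a row changes $\frac1n\operatorname{tr}G$ and $\frac1n\operatorname{tr}\mathbf RG$ by $O(1/n)$, so both concentrate. This proves the limits for $G$ and $\mathbf RG$. Those for $SG$ and $\tilde G$ follow from $SG=\mathrm{Id}-\eta G$ and $\eta\operatorname{tr}\tilde G=n-\operatorname{tr}SG$.

These four traces are convex in $\eta$, so their derivatives converge too. Since $d\omega_0/d\nu=m_1$ and $d\eta/d\nu=\Delta>0$, differentiation gives the first four limits on the right of the table. The last row follows from $SG=\mathrm{Id}-\eta G$. ∎

## E. The ground state of the Gaussian model

Fix $v\ne0$ and $s>0$, and put $r=v^2s$. Let $\iota=1$ for the true query labels and $\iota=0$ for zero labels. Define

$$\xi(Q)=\iota\rho+qv^2e^{Q/v^2},\qquad\text{so that}\qquad\xi(r)=\iota\rho+\bar pr,\quad\xi'(r)=p,\quad\xi''(r)=ps/r.$$

On the sphere $|\Gamma|^2=r$, the root mean square residual of model (2) is $|A(\Gamma-\iota I)+F(\Gamma)|$. Here $F:\mathbb R^N\to\mathbb R^n$ is smooth and independent of $A$. Its coordinates are i.i.d. centered Gaussian processes with covariance $\xi(\langle\Gamma,\Gamma'\rangle)/n$.

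Take an independent Haar matrix $O\in SO(d)$ and substitute $\Gamma\mapsto\Gamma O$, $x^\mu\mapsto O^\top x^\mu$. This preserves the laws of $A$ and $F$ and all the norms that we use. We may therefore study

$$\Phi(\Gamma)=|A(\Gamma-\iota O)+F(\Gamma)|,$$

with $A$, $O$ and $F$ independent. Assume that $\nu,K>0$ satisfy $\omega_0>0$ and

$$r=\iota\tau m_2+K(m_1+pm_0),\qquad K=\xi(r)+\iota\tau\nu^2m_1+K(m_2+pm_1). \tag{E1}$$

Define $\omega$ and $\Lambda$ by (3) and (6), and put $\Phi_*=\omega\sqrt K$.

**Proposition 1.** *(a) If $\Lambda\le1$, there is $C$ such that for every $\varepsilon>0$, w.h.p. some $\Gamma$ has $|\Gamma|^2=r$, $\|\Gamma\|\le C$ and $\Phi(\Gamma)\le|\Phi_*|+\varepsilon$.*

*(b) If $\Lambda>1$, there is $\varepsilon>0$ such that w.h.p. $\min_{|\Gamma|^2=r}\Phi\ge\Phi_*+\varepsilon$.*

### 1. A quadratic saddle problem

Put $a=\nu/\sqrt K$ and $b=\omega_0\sqrt K$, so that $ab=\eta$. For $g\in\mathbb R^n$ and $h\in\mathbb R^N$, consider

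$$\mathcal P(\Gamma,u)=\langle u,A(\Gamma-\iota O)+g\rangle+\langle h,\Gamma\rangle+\tfrac a2(|\Gamma|^2-r)-\tfrac b2(|u|^2-1).$$

Its unique saddle point satisfies

$$A^\top\hat u+h=-a\hat\Gamma,\qquad A(\hat\Gamma-\iota O)+g=b\hat u. \tag{E2}$$

Explicitly, $\hat\Gamma=G(\iota SO-A^\top g-bh)$ and $\hat u=a\tilde Gg-a\iota AGO-AGh$.

Write $z=(Q,U)$, $f(z)=U\xi(Q)$ and $z_*=(r,1)$. We say that $(g,h)$ has *level* $z$ if $g$ and $h$ are fields of variances $\partial_Uf(z)=\xi(Q)$ and $\partial_Qf(z)=U\xi'(Q)$, independent of each other and of $(A,O)$.

Suppose that two pairs of fields share a part of level $z$ and are otherwise independent. Quadratic forms in $O$, $g$ and $h$ concentrate around their means. So by Lemma 2, the overlaps $(\langle\hat\Gamma,\hat\Gamma'\rangle,\langle\hat u,\hat u'\rangle)$ of their saddle points converge to

$$\Psi(z)=\big(Q^\circ+B_1\xi(Q)+B_2U\xi'(Q),\ \ U^\circ+B_3\xi(Q)+B_1U\xi'(Q)\big), \tag{E3}$$

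where

$$B_1=\frac{m_1}\Delta,\quad B_2=K\Big(m_0+\frac{m_1^2}\Delta\Big),\quad B_3=\frac1{K\Delta},\quad Q^\circ=\iota\tau\Big(m_2+\frac{\nu^2m_1^2}\Delta\Big),\quad U^\circ=\frac{\iota\tau\nu^2m_1}{K\Delta}.$$

Equations (E1) say exactly that $\Psi(z_*)=z_*$.

Put $\chi=\sqrt K(m_1+\nu m_0)$, the limit of $\frac bn\operatorname{tr}G$. Then $b-\chi p=\Phi_*$. At level $z_*$, Lemma 2 gives

$$|\hat\Gamma|^2\to r,\quad|\hat u|\to1,\quad\langle\hat u,g\rangle\to\frac{a\,\xi(r)}\nu,\quad\mathcal P(\hat\Gamma,\hat u)=b|\hat u|^2+\langle h,\hat\Gamma\rangle+o_P(1)\to\Phi_*. \tag{E4}$$

For $\iota=1$ we have $\hat\Gamma-O=-G(\eta O+A^\top g+bh)$, so also

$$\langle\hat\Gamma,O\rangle\to\int\frac{t\,d\pi}{t+\nu},\qquad|\hat\Gamma-O|_R^2\to\frac{\tau\nu^2m_1+\xi(r)+Kpm_1}\Delta-\xi(r)=K-\xi(r). \tag{E5}$$

At every level $0\le z\le z_*$, we have $\|\hat\Gamma\|\le C$ w.h.p., with $C$ independent of $z$. Indeed, for unit vectors $y,y'\in\mathbb R^d$, the form $y^\top\hat\Gamma y'$ is a centered, $C\sqrt d$-Lipschitz linear function of $(O,g,h)$. It is therefore subgaussian with variance proxy $C/d$, and a net of $9^{2d}$ pairs gives the bound.

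**Lemma 3.** *Let $z_0=0$ and $z_{t+1}=\Psi(z_t)$. Both coordinates of $z_t=(Q_t,U_t)$ increase strictly, to a limit $z_\infty\le z_*$. If $\Lambda\le1$, then $z_\infty=z_*$. If $\Lambda>1$, then $z_\infty<z_*$ in both coordinates.*

*Proof.* The first claim follows from the monotonicity of $\Psi$, since $\Psi(0)>0$ and $\Psi(z_*)=z_*$. Monotonicity also shows that if $z_\infty\ne z_*$, then both coordinates of $z_*-z_\infty$ are positive.

The Jacobian $J$ of $\Psi$ at $z_*$ has positive entries, and $J_{22}=B_1p<1$ because $\Psi(z_*)=z_*$. Direct substitution gives

$$\det(\mathrm{Id}-J)=(1-B_1p)^2-B_2\big(\xi''(r)+B_3p^2\big)=(1-\Lambda)/\Delta.$$

So the Perron eigenvalue of $J$ exceeds one exactly when $\Lambda>1$. In that case let $\delta$ be a small positive Perron vector. Then $\Psi(z_*-\delta)\le z_*-\delta$, and hence $z_\infty\le z_*-\delta$.

Conversely, suppose $\delta=z_*-z_\infty>0$. Both coordinates of $\Psi$ are strictly convex on the segment from $z_\infty$ to $z_*$. Hence $\delta<J\delta$, and the Perron eigenvalue exceeds one. ∎

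### 2. Exploring the landscape

Put $H(\Gamma,u)=\langle u,F(\Gamma)\rangle$. Its covariance is $f(z)/n$, where $z=(\langle\Gamma,\Gamma'\rangle,\langle u,u'\rangle)$.

We construct points $(\Gamma_t,u_t)$ with orthogonal increments and with $(|\Gamma_t|^2,|u_t|^2)=z_t$, starting from $(\Gamma_0,u_0)=(0,0)$. Let $V_t$ and $W_t$ be the orthogonal complements of $\Gamma_1,\dots,\Gamma_t$ and of $u_1,\dots,u_t$. At step $t$ we observe

$$g_t^\circ=P_{W_t}\big[F(\Gamma_t)-F(\Gamma_{t-1})\big],\qquad h_t^\circ=P_{V_t}\big[\nabla_\Gamma H(\Gamma_t,u_t)-\nabla_\Gamma H(\Gamma_{t-1},u_{t-1})\big].$$

Here $P$ denotes orthogonal projection, and terms with index $-1$ are omitted. We show below that these vectors are fields in $W_t$ and $V_t$. Complete them to fields $g_t,h_t$ in the whole spaces by adding independent components, whose norms are $o_P(1)$.

Put $g^t=\sum_{i\le t}g_i$ and $h^t=\sum_{i\le t}h_i$, and let $(\hat\Gamma_{t+1},\hat u_{t+1})$ be the saddle point for $(g^t,h^t)$. Obtain $\Gamma_{t+1}$ from $\Gamma_t$ by a step of length $\sqrt{Q_{t+1}-Q_t}$ in the direction $P_{V_t}\hat\Gamma_{t+1}$. Define $u_{t+1}$ in the same way. Let $\mathcal F_t$ be generated by the tasks, $A$, $O$ and the fields up to step $t$.

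**Lemma 4.** *Fix $t$.*

*(a) The fields $g_i,h_i$ with $i\le t$ are independent, and $(g^t,h^t)$ has level $z_t$. For $t\ge1$, $(\Gamma_t,u_t)=(\hat\Gamma_t,\hat u_t)+o_P(1)$.*

*(b) For $t\ge1$, $F(\Gamma_t)=g^t-\chi\,\xi'(Q_{t-1})\,u_{t-1}+o_P(1)$.*

*(c) Uniformly on bounded subsets of $(\Gamma_t+V_t)\times(u_t+W_t)$,*

$$H(\Gamma,u)=\langle g^t,u\rangle+\langle h^t,\Gamma\rangle+\tilde H(\Gamma,u)+o_P(1).$$

*Given $\mathcal F_t$, the process $\tilde H$ is centered Gaussian with covariance $\frac1n\big[f(z)-f(z_t)-\nabla f(z_t)\cdot(z-z_t)\big]$.*

*Proof.* Each observation is a linear function of $F$ chosen from the past. Conditional laws can therefore be computed as if the points were deterministic. For deterministic points,

$$n\operatorname{Cov}(H(\Gamma,u),g_i^\circ)=\big[\xi(\langle\Gamma,\Gamma_i\rangle)-\xi(\langle\Gamma,\Gamma_{i-1}\rangle)\big]P_{W_i}u,$$

$$n\operatorname{Cov}(H(\Gamma,u),h_i^\circ)=\big[\langle u,u_i\rangle\xi'(\langle\Gamma,\Gamma_i\rangle)-\langle u,u_{i-1}\rangle\xi'(\langle\Gamma,\Gamma_{i-1}\rangle)\big]P_{V_i}\Gamma. \tag{E6}$$

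For $i\le t$ we have $\langle\Gamma_t,\Gamma_i\rangle=Q_i$ and $\langle u_t,u_i\rangle=U_i$, as well as $\Gamma_i\perp V_t$ and $u_i\perp W_t$. Insert these relations into (E6) and into its derivative along $V_t$. This shows that distinct observations are uncorrelated. It also shows that $g_t^\circ$ and $h_t^\circ$ are fields, of variances $\xi(Q_t)-\xi(Q_{t-1})$ and

$$\varsigma_t=U_t\xi'(Q_t)-U_{t-1}\xi'(Q_{t-1}).$$

These variances are deterministic and telescope, which proves the first part of (a).

By (E3), $\langle\hat\Gamma_i,\hat\Gamma_j\rangle\to Q_{\min(i,j)}$. By induction, the projection of $\hat\Gamma_{t+1}$ on $V_t^\perp$ is $\Gamma_t+o_P(1)$, and the remaining part has squared norm $Q_{t+1}-Q_t+o_P(1)$. The same argument applies to $u$. This proves (a).

For $\Gamma\in\Gamma_t+V_t$ and any $u$, Gaussian regression and (E6) give

$$\mathbb E[H(\Gamma,u)\mid\mathcal F_t]=\sum_{i=0}^t\langle g_i^\circ,u\rangle+\sum_{i=1}^t\frac{\langle h_i^\circ,\Gamma\rangle}{\varsigma_i}\big\langle u,\ \xi'(Q_i)u_i-\xi'(Q_{i-1})u_{i-1}\big\rangle. \tag{E7}$$

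The vector $P_{W_t}F(\Gamma_t)$ has been observed, and the other $t$ coordinates of $F(\Gamma_t)$ have conditional variance $O(1/n)$. So $F(\Gamma_t)$ is within $o_P(1)$ of its conditional mean. By (a), $\langle h_i^\circ,\Gamma_t\rangle\to-\chi\varsigma_i$ for $i<t$, while $\langle h_t^\circ,\Gamma_t\rangle=0$. The second sum in (E7) then telescopes, giving (b).

For (c), let $\tilde H$ be the remainder of the first-order Taylor expansion of $H$ at $(\Gamma_t,u_t)$ on the affine set. Expanding $f$ around $z_t$ shows that $\tilde H$ has the stated covariance. The right sides of (E6) are affine on this set, so $\tilde H$ is uncorrelated with every observation. The linear term of the expansion is $\langle g^t,u-u_t\rangle+\langle h^t,\Gamma-\Gamma_t\rangle$. The constant term has conditional variance $O(1/n)$, so by (E7) it equals $\langle g^t,u_t\rangle+\langle h^t,\Gamma_t\rangle+o_P(1)$. ∎

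*Proof of Proposition 1(a).* By (E2) and Lemma 4,

$$A(\Gamma_t-\iota O)+F(\Gamma_t)=bu_t-\chi\,\xi'(Q_{t-1})\,u_{t-1}+g_t+o_P(1).$$

Here $|u_t-u_{t-1}|^2=U_t-U_{t-1}$ and $|g_t|^2\to\xi(Q_t)-\xi(Q_{t-1})$. By Lemma 3, $z_t\to z_*$. So for large fixed $t$, the norm of the right side is arbitrarily close to $|b-\chi p|=|\Phi_*|$. Now rescale $\hat\Gamma_t$ to the sphere. The resulting matrix has bounded spectral norm and is close to $\Gamma_t$. Uniform continuity of $\Phi$ completes the proof. ∎

### 3. Comparison on bands

Define the bands

$$\mathcal X_t=\{\Gamma\in\Gamma_t+V_t:|\Gamma|^2=r\},\qquad\mathcal Y_t=\{u\in u_t+W_t:|u|=1\}.$$

Let $h'\in V_t$ and $g'\in W_t$ be new independent fields whose variances are the two entries of $\nabla f(z_*)-\nabla f(z_t)$. For the rest of this appendix, $\mathcal P$ and $(\hat\Gamma,\hat u)$ refer to the fields $(g^t+g',h^t+h')$. Up to vectors of norm $o_P(1)$, these fields have level $z_*$. By (E3) and Lemma 4(a),

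$$\operatorname{dist}(\hat u,\mathcal Y_t)\to0,\qquad\langle\hat\Gamma-\Gamma_{t+1},\ \Gamma_{t+1}-\Gamma_t\rangle\to0. \tag{E8}$$

For an $\mathcal F_t$-measurable compact set $\mathcal X\subset\mathcal X_t$, put

$$X=\min_{\mathcal X}\max_{\mathcal Y_t}\big[\langle u,A(\Gamma-\iota O)+g^t\rangle+\langle h^t,\Gamma\rangle+\tilde H(\Gamma,u)\big],\qquad Y=\min_{\mathcal X}\max_{\mathcal Y_t}\mathcal P.$$

By Lemma 4(c), $\min_{\mathcal X}\Phi\ge X-o_P(1)$.

**Lemma 5.** *Let $D_t=f(z_t)-f(z_*)-\nabla f(z_*)\cdot(z_t-z_*)$, and let $g_*\sim\mathcal N(0,D_t/n)$ be independent of everything else. Given $\mathcal F_t$, the variable $X+g_*$ stochastically dominates $Y$. In particular, $\mathbb P(X\le y)\le2\,\mathbb P(Y\le y)$ for every $y$.*

*Proof.* The penalty terms of $\mathcal P$ vanish on the spheres. The covariance of $\tilde H+g_*$ minus that of $\langle g',u\rangle+\langle h',\Gamma\rangle$ is $1/n$ times

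$$f(z)-f(z_*)-\nabla f(z_*)\cdot(z-z_*)=\xi'(r)(r-Q)-U\big(\xi(r)-\xi(Q)\big).$$

This is nonnegative because $Q\le r$, $U\le1$, and $\xi$ is increasing and convex. In particular $D_t\ge0$. It vanishes when $\Gamma=\Gamma'$. Gordon's inequality applies. ∎

### 4. The glass phase

*Proof of Proposition 1(b).* Say that step $t$ *has a gap* if, for some $\varepsilon>0$, w.h.p. $\min_{\mathcal X_t}\Phi\ge\Phi_*+\varepsilon$. Since $\mathcal X_0$ is the whole sphere, it suffices to prove two claims.

**Claim 1: some step has a gap.** The idea is that $g_*$ fluctuates more than $Y$, so Lemma 5 forces $X$ to be strictly larger than the typical value of $Y$.

Take $\mathcal X=\mathcal X_t$, and write $\mathbb P'$ and $\mathbb E'$ for conditioning on $\mathcal F_t$. The saddle value $Z=\mathcal P(\hat\Gamma,\hat u)$ is a quadratic polynomial in $(h',g')$. It has bounded Hessian and gradient $(P_{V_t}\hat\Gamma,P_{W_t}\hat u)$. By (E3), the squared norms of the two parts of this gradient tend to $z_*-z_t$. Those of their conditional means tend to $z_{t+1}-z_t$.

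A quadratic polynomial in standard Gaussians has variance $\frac12(\mathbb E|\nabla|^2+|\mathbb E\nabla|^2)$. Hence $n\operatorname{Var}'Z=\Sigma_t+o_P(1)$, where

$$\Sigma_t=\tfrac12\big(\nabla f(z_*)-\nabla f(z_t)\big)\cdot\big((z_*-z_t)+(z_{t+1}-z_t)\big).$$

By (E4), we also have $\mathbb E'Z=\Phi_*+o_P(1)$.

Put $\psi(y)=f(z_\infty+y(z_*-z_\infty))$. By Lemma 3, $\psi''$ is strictly increasing on $[0,1]$. Therefore, as $t\to\infty$,

$$D_t-\Sigma_t\to\int_0^1\big(y-\tfrac12\big)\,\psi''(y)\,dy>0.$$

Fix $t$ and $\Sigma$ with $\Sigma_t<\Sigma<D_t$.

The function $u\mapsto\min_{\Gamma\in\mathbb R^N}\mathcal P(\Gamma,u)$ is a concave quadratic with bounded Hessian, and it attains its maximum $Z$ at $\hat u$. So

$$Y\ge Z-C\operatorname{dist}(\hat u,\mathcal Y_t)^2.$$

The distance is Lipschitz in $(h',g')$ and tends to zero by (E8). Thus, w.h.p., the last term exceeds $\delta^{3/2}$ with conditional probability at most $e^{-cn\delta^{3/2}}$. Diagonalizing the quadratic form $Z$ gives the Bernstein bound

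$$\mathbb P'(Z\le\mathbb E'Z-y)\le\exp\Big(-\frac{y^2}{2\operatorname{Var}'Z+Cy/n}\Big).$$

For a sufficiently small fixed $\delta$, these two bounds show that w.h.p. $\mathbb P'(Y\le\Phi_*-\delta)\le2e^{-n\delta^2/(2\Sigma)}$. Lemma 5 now yields

$$\mathbb P'(X\le\Phi_*+\varepsilon)\ \mathbb P(g_*\le-\delta-\varepsilon)\le2e^{-n\delta^2/(2\Sigma)}.$$

The second factor on the left is $\exp\big(-n(\delta+\varepsilon)^2/(2D_t)-o(n)\big)$. Choose $\varepsilon>0$ with $(\delta+\varepsilon)^2/D_t<\delta^2/\Sigma$. Then the first factor tends to zero, and step $t$ has a gap.

**Claim 2: if step $t+1$ has a gap, so does step $t$.** Split $\mathcal X_t$ according to whether $|\langle\Gamma-\Gamma_{t+1},\Gamma_{t+1}-\Gamma_t\rangle|$ is less than $\delta$. Points where it is less lie within $C\delta$ of $\mathcal X_{t+1}$, because $Q_{t+1}<r$. For small $\delta$ they inherit a gap by uniform continuity.

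Let $\mathcal X$ be the set of remaining points. By (E8), w.h.p. they all lie at distance at least $c\delta$ from $\hat\Gamma$. We have

$$\mathcal P(\Gamma,\hat u)=\mathcal P(\hat\Gamma,\hat u)+\tfrac a2|\Gamma-\hat\Gamma|^2,$$

and $\hat u$ is within $o_P(1)$ of $\mathcal Y_t$. So $Y\ge\Phi_*+ac^2\delta^2/2-o_P(1)$. Lemma 5 transfers this bound to $\min_{\mathcal X}\Phi$. ∎

## F. Asymptotic limits of the generalization errors

For $\theta$ of sharpness $s$, take $(\nu,r,K)$ from (4) and (5). Let $\operatorname{dev}(\theta)$ be the largest of

$$\big||\Gamma|^2-r\big|,\qquad\Big|\langle\Gamma,I\rangle-\int\frac{t\,d\pi}{t+\nu}\Big|,\qquad\big||\Gamma-I|_R^2-(K-\rho-\bar pr)\big|.$$

**Lemma 6.** *Let $\lambda>0$. There is $c>0$ such that, uniformly over $|v|\le\bar v$ and $s\in[s_-,s_+]$,*

$$\mathcal L^{\rm G}(\theta)\ge\mathcal E(s)+c\operatorname{dev}(\theta)^2-o_P(1).$$

*Proof.* By uniform continuity and finite grids, it suffices to fix $s$, $v\ne0$ and $\delta\ge0$, and to prove the bound $\mathcal E(s)+c\delta^2-o_P(1)$ on the set $\mathcal X=\{|\Gamma|^2=r',\ \operatorname{dev}\ge\delta\}$. Here $r'=v^2s$ need not equal $r$. As in Appendix E, we replace $I$ by $O$.

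The proof of Lemma 5 at $t=0$ does not use (E1), so it applies to this sphere. It reduces the problem to a lower bound on $\min_{\mathcal X}\phi$, where

$$\phi(\Gamma)=\max_{|u|=1}\big\langle u,\ A(\Gamma-O)+\sqrt{\rho+\bar p|\Gamma|^2}\;\bar g\big\rangle+\langle h,\Gamma\rangle,$$

and $\bar g$ and $h$ are fields of variances $1$ and $p$.

The values $(\nu,r,K)$ satisfy (E1) for the value weight $\sqrt{r/s}$, and $\omega_0\ge\omega>0$. Let $(\hat\Gamma,\hat u)$ be the corresponding saddle point for the fields $(\sqrt{\rho+\bar pr}\,\bar g,\ h)$. Take $u=\hat u/|\hat u|$ and use (E2) and (E4):

$$\phi(\Gamma)\ge\Phi_*-a\langle\hat\Gamma,\Gamma-\hat\Gamma\rangle+\frac a\nu\sqrt{\rho+\bar pr}\,\Big(\sqrt{\rho+\bar p|\Gamma|^2}-\sqrt{\rho+\bar pr}\Big)-o_P(1).$$

The function $\sqrt{\rho+\bar p|\Gamma|^2}$ is convex, so the third term is at least $\frac{a\bar p}\nu\langle\hat\Gamma,\Gamma-\hat\Gamma\rangle-o_P(1)$. By (4), $\Phi_*\,a(1-\bar p/\nu)=\lambda$. Hence

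$$2\Phi_*\phi(\Gamma)-\Phi_*^2+\lambda r'\ge\Phi_*^2+\lambda r+\lambda|\Gamma-\hat\Gamma|^2-o_P(1).$$

Here $\Phi_*^2+\lambda r=\mathcal E(s)$. On $\mathcal X$, (E4) and (E5) give $|\Gamma-\hat\Gamma|\ge\delta/C-o_P(1)$. The comparison transfers the resulting bound from $\phi$ to $\Phi$. Finally, $\mathcal L^{\rm G}=\Phi^2+\lambda r'\ge2\Phi_*\Phi-\Phi_*^2+\lambda r'$. ∎

*Proof of Theorem 2.* Comparison with $v=0$ gives $\lambda|\Gamma^*|^2\le2+\rho$ w.h.p. We may therefore restrict $\Theta$ to $|v|\le\bar v$, for a large constant $\bar v$.

(a) Choose $s\in\mathcal S_*$ with $\Lambda(s)\le1$, and put $v=\sqrt{r/s}$. For large $L$, Proposition 1(a) gives $\min_\Theta\mathcal L^{\rm G}\le\mathcal E_*+o_P(1)$. Lemma 6 gives the matching lower bound. By Theorem 1, $\mathcal L(\theta^*)\to\mathcal E_*$.

Next apply Lemma 6 and Theorem 1 to the set

$$\{\theta\in\Theta:\ \mathcal E(s)+c\operatorname{dev}(\theta)^2\ge\mathcal E_*+\varepsilon\},$$

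which depends only on the task list. W.h.p. it contains no minimizer. So $\operatorname{dist}(s^*,\mathcal S_*)\to0$ and $\operatorname{dev}(\theta^*)\to0$. Substituting into (B1) gives both test errors.

(b) The pairs $(v,s)=(\pm\sqrt{r(s)/s},\,s)$ with $s\in\mathcal S_*$ form a compact set. At each such pair, Proposition 1(b) bounds $\mathcal L^{\rm G}$ below by a constant larger than $\mathcal E_*$. Uniform continuity extends this to a neighborhood of the pair, and finitely many of these neighborhoods cover the set.

Outside them, Lemma 6 gives the lower bound $\mathcal E(s)+c(v^2s-r(s))^2-o_P(1)$. By compactness, the minimum of this bound exceeds $\mathcal E_*$. Theorem 1 transfers the gap to $\mathcal L$. ∎

*Proof of Theorem 3.* Apply Appendix E with $\iota=0$, $v=s=r=\tau=1$, $\nu=p$ and $K=1/(m_1+pm_0)$. Here $m_2+2pm_1+p^2m_0=1$. It follows that $\omega_0=p/K>0$, that (E1) holds, that $\Phi_*=0$, and that $\Lambda>1$.

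By Proposition 1(b) and Theorem 1 with zero labels, there is $\varepsilon>0$, independent of $L$, such that w.h.p.

$$\frac1n\sum_\mu\hat y^\mu(v,M)^2\ge\varepsilon^2v^2\qquad\text{on all of }\Theta.$$

In particular, a minimizer exists even when $\lambda=0$. Its squared error is at most that of $v=0$. The triangle inequality then gives $\varepsilon|v^*|\le2\sqrt{1+\rho}+o_P(1)$. Now use (B1). ∎

## G. Double descent and task diversity

*Proof of Corollary 1.* For $s=1$ we have $p=\bar p=(1+\rho)/(\alpha/e)$. Put

$$n_1=m_1+pm_0,\qquad n_2=m_2+2pm_1+p^2m_0,\qquad K_1=\rho+p\tau m_2+\tau\nu^2m_1.$$

Then $\rho\le K_1\le\rho+p+1$, and (5) gives $K=K_1/(1-n_2)$.

(i) Equation (4) is the self-consistent equation of [1] for its effective ridge $\nu-p$. The in-distribution error in [1] is $K_1/(1-n_2)$, and its constant $c_e$ equals $-K/\tau$. With these substitutions, its ICL error is $E^{\rm ICL}(1)$.

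(ii) Since $m_1^2-m_0m_2=n_1^2-m_0n_2$ and $r=\tau m_2+Kn_1$, the condition $\Lambda\le1$ is equivalent to

$$K_1\,p\,n_1^2\le(1-n_2)^2\,\tau m_2+K_1(1-n_2)\,m_1. \tag{G1}$$

Because $\omega>0$ and $\pi$ has bounded support, $n_1$ and $n_2$ are $O(1/\nu)$, uniformly in $\tau$. Also $n_1\le Cm_1$ for $\nu\ge1$. So (G1) holds whenever $\nu$ exceeds some $\nu_0$. This covers large $\lambda$, since $\nu\ge\lambda$. It also covers small $\tau$, since then $\omega>0$ forces $\nu$ to be large.

For $p\le\nu\le\nu_0$ and large $\tau$, we have $n_1,n_2=O(1/\tau)$ and $\tau m_2\ge c$. So (G1) holds again. As $(\tau,\lambda)\to(1,0)$, equation (4) gives $\nu\to p$. Then $n_2\to1$ while $n_1$ stays bounded away from zero, so (G1) fails.

(iii) For $\tau>1$ and $\lambda\to0$ we have $\nu\to p$, $n_2\to1/\tau$ and $K_1\to K_0$. Multiply (G1) by $\tau^2$ and put $z=\tau-1$. ∎

*Proof of Corollary 2.* For large $\tau$, we have $\omega>0$ at $\nu=\bar p$ for every $s\in[s_-,s_+]$. So as $\lambda\to0$, uniformly in $s$,

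$$\nu\to\bar p,\qquad\omega K\to\rho+\bar p\int\frac{t\,d\pi}{t+\bar p},\qquad\omega\to1-\frac1\tau\Big(1+(s-1)\int\frac{\bar p\,d\pi}{t+\bar p}\Big).$$

Now let $\tau\to\infty$, and note that $\tau\bar p=\rho e^s/(\gamma s)$. Put $\bar\kappa=\min(\kappa,1)$ and $Y(s)=\gamma(1-\bar\kappa)s^2e^{-s}$. By dominated convergence, uniformly in $s$,

$$\tau\Big(\frac{\mathcal E(s)}\rho-1\Big)\to\frac{\bar\kappa\,e^s}{\gamma s}-1-(s-1)(1-\bar\kappa). \tag{G2}$$

Likewise $K\to\rho$, $\tau m_2\to\bar\kappa$, $m_1\to0$ and $Kpm_0\to Y(s)$. Therefore

$$r\to\bar\kappa+Y,\qquad\Lambda\to\frac{sY}{\bar\kappa+Y},\qquad E^{\rm ICL}-E^{\rm IDG}\to1-\bar\kappa+Y.$$

The limit in (G2) is strictly convex, and its derivative has the sign of $\bar\kappa(s-1)-Y(s)$. At its unconstrained minimizer $s_0\ge1$ we thus have $Y=\bar\kappa(s_0-1)$. At that point $\Lambda\to s_0-1$, and the difference of the errors tends to $1-\bar\kappa(2-s_0)$.

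If $\kappa\ge1$, then $s_0=1$. If $\kappa<1$, evaluating the derivative at $s=2$ shows that $s_0<2$ for $\kappa>\kappa_g$ and $s_0>2$ for $\kappa<\kappa_g$. Theorem 2(a) now gives (i) and (ii).

If $\kappa<\kappa_g$, the constrained minimizer is $s=\min(s_0,s_+)>2$. There $Y\ge\bar\kappa(s-1)$, so the limit of $\Lambda$ is at least $s-1>1$. Theorem 2(b) gives (iii). ∎
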